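\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Least Squares Regression with Autoregressive Data:\\ Sharp Limits and Streaming Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider streaming linear regression in $\R^d$ when the covariates follow a Gaussian autoregressive chain with correlation time $\tau$. Bresler, Jain, Nagaraj, Netrapalli and Wu showed that, after $T$ samples, SGD with experience replay has bias $\exp(-\Omega(T/(d\sqrt\tau)))$ and variance $\tilde O(\sigma^2d\sqrt\tau/T)$, provided that $d\gtrsim\tau^{14}$. We give a one-pass algorithm with $O(d)$ memory and $O(d)$ work per sample whose bias is $\exp(-\Omega(T/d))$ and whose variance is $O(\sigma^2d/T+\sigma^2\tau d^2/T^2)$. No relation between $d$, $\tau$ and $T$ is assumed. A minimax lower bound shows that both variance terms are necessary. In high dimension the two bounds are close even in their constants: apart from an additive term $d\log(1/\delta)$ at relative accuracy $\delta$, the algorithm uses at most $2+o(1)$ times as many samples as the best estimator with unlimited memory.

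The results extend to every stationary Gaussian autoregression of order $p\le d/4$ with i.i.d.\ coordinates, with a factor $O(p)$ in place of $2$. We also obtain rates of the same form for chains with an unknown nonlinear drift, which need not mix at all.
\end{abstract}

\section{Introduction}

When covariates are recorded along a trajectory, consecutive samples are nearly parallel, and a stochastic gradient step on one of them largely repeats the step on the previous one. Bresler, Jain, Nagaraj, Netrapalli and Wu \cite{bresler} quantified this effect for least squares regression. For a worst case Markov chain, they showed that every algorithm forgets its initial error more slowly, by a factor of the mixing time, than SGD does on independent data. They then showed that a structured chain can be easier. Their example is the Gaussian autoregressive (AR) chain
\begin{equation}\label{eq:chain}
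X_1=G_1,\qquad X_{t+1}=\sqrt{1-\eps^2}\,X_t+\eps G_{t+1},\qquad G_t\ \text{i.i.d.}\ \N(0,I/d),
\end{equation}
which decorrelates in $\tau\asymp\eps^{-2}$ steps. For this chain, SGD with experience replay (SGD-ER) loses only a factor $\sqrt\tau$, in both the bias exponent and the variance \cite[Theorem 7]{bresler}. That theorem requires $\eps\le0.21$, a buffer of at least $\eps^{-7}$ samples, and $d=\Omega(\eps^{-28})$.

Later work on streaming methods has widened the range of models. Reverse experience replay \cite{rer} attains a near-optimal leading term for linear system identification, after a burn-in that grows at least linearly with the mixing time. Instance-dependent bounds for Markovian linear stochastic approximation are given in \cite{mou}. Multiscale replay \cite{nakul} matches sample skipping without knowing the mixing time. The mixing-free guarantees for SGD in \cite{shen} assume that the covariates are martingale differences, which excludes \eqref{eq:chain} when $\eps<1$. To our knowledge, no streaming method with memory linear in $d$ has been shown to attain the optimal rate for \eqref{eq:chain} throughout the range $d\ll T\ll d\tau$, where the dependence matters most.

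More is known offline. Least squares attains the i.i.d.\ rate after a burn-in that depends on the mixing time \cite{ziemann,tu}. Tu, Frostig and Soltanolkotabi \cite{tu} also show that a single trajectory of a marginally stable system can force an error quadratic in the dimension. The same phenomenon underlies our term $\tau d^2/T^2$. The limiting risk of ridge regression with correlated samples, when $T$ and $d$ grow proportionally, is computed in \cite{atanasov,moniri}. The estimators in these works store the data or a $d\times d$ matrix.

This leaves two questions: 1) how many samples does any estimator need on autoregressive data, at finite $d$ and for every correlation time, and 2) can an algorithm as cheap as SGD work with that many?

We answer both through one function $\psi$ of the spectrum of the process. Reaching excess risk $\delta$ takes at least about $d\,\psi(\sigma^2/\delta)$ samples. A filtered minibatch method, which we call SGD with partial whitening (SGD-PW), takes about $d\int^{\sigma^2/\delta}\psi(\lambda)\,d\lambda/\lambda$ samples. For the chain \eqref{eq:chain} the integral is at most $2\psi(\sigma^2/\delta)$ plus a logarithm. Table~\ref{tab} compares the resulting bounds. When the noise is small, we gain a factor $\sqrt\tau$ over SGD-ER. When $\sigma^2/\delta=\sqrt\tau$, each earlier bound in the table is at least $d\tau$, while ours is $d\tau^{3/4}$ plus the logarithmic term.

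\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Algorithm & Lower/upper & Samples & Memory\\
\midrule
SGD with data drop \cite{bresler} & Upper & $d\tau(\ell+\Lambda)$ & $d$\\
Parallel SGD \cite{bresler} & Upper & $d(\tau\ell+\Lambda)$ & $d\tau$\\
SGD-ER \cite{bresler}, for $d\gtrsim\tau^{14}$ & Upper & $d\sqrt\tau\,(\ell+\Lambda)$ & $d\tau^{7/2}$\\
\midrule
SGD-PW (Theorem~\ref{thm:main}) & Upper & $d(\ell+\sqrt{\tau\Lambda}+\Lambda)$ & $d$\\
Any estimator (Theorem~\ref{thm:lower}) & Lower & $d(1+\sqrt{\tau\Lambda}+\Lambda)$ & unlimited\\
\bottomrule
\end{tabular}
\caption{Samples needed to reduce the excess risk from $r^2$ to $\delta\le r^2/60$ on the chain \eqref{eq:chain} with $d\ge3$, where $\ell=\log(r^2/\delta)$ and $\Lambda=\sigma^2/\delta$. The first three rows hide logarithmic factors, and the last two hide only universal constants. The first two rows were proved for bounded finite state chains and are evaluated here at condition number $d$.}
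\label{tab}
\end{table}

The ingredients of the algorithm are classical. Applying an autoregressive filter to both sides of a regression goes back to Cochrane and Orcutt \cite{co}. In adaptive filtering it is well known that whitening the input speeds up convergence and can amplify the noise \cite{mboup,rupp}. Our update can be read as an affine projection step \cite{ozeki}, regularized according to the ratio of noise to current error in the spirit of \cite{waterschoot}, with the Gram matrix replaced by its expectation. Our contribution is a schedule of filters and block lengths for which the risk obeys a scalar recursion, together with the proof that this recursion is nearly minimax optimal.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $\log$ for the natural logarithm. The letter $C$ denotes a universal constant whose value may change. Memory is counted in real numbers and work in arithmetic operations.

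\section{Problem Formulation and Main Results}

We observe $(X_1,Y_1),\dots,(X_T,Y_T)$, where $Y_t=\ip{X_t}{w^*}+\xi_t$. The variables $\xi_t$ are independent of each other and of the covariates, with mean zero and variance $\sigma^2$. The error of an estimate $w$ is
\[
\err(w):=\|w-w^*\|^2/d .
\]
When the stationary law is $\N(0,I/d)$, as it is for \eqref{eq:chain}, this is exactly the excess square loss on a fresh sample. All algorithms start from a fixed point $w_0$.

\subsection{Problem Settings}\label{sec:settings}
\begin{itemize}
\item \textbf{AR($p$) setting.} For known $a_1,\dots,a_p\in\R$ and $\eps>0$, with $p\ge 1$,
\[
X_t=\textstyle\sum_{j=1}^pa_jX_{t-j}+\eps G_t\qquad(t>p).
\]
The initial values are arbitrary. The $G_t$ are i.i.d., and for a known $\kappa\ge\max\{d,2p\}$,
\begin{equation}\label{eq:moments}
\E G_t=0,\qquad \E G_tG_t^\top=\frac Id,\qquad \E\big[\|G_t\|^2G_tG_t^\top\big]\preceq\frac{\kappa+2}{d^2}I .
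\end{equation}

\item \textbf{Gaussian AR($p$) setting.} In addition, the $d$ coordinates of $(X_t)$ are i.i.d.\ centered stationary Gaussian processes of variance $1/d$. The last expectation in \eqref{eq:moments} is then $(d+2)I/d^2$, so we take $\kappa=d$ whenever $d\ge2p$. The chain \eqref{eq:chain} is the case $p=1$, $a_1=\rho:=\sqrt{1-\eps^2}$.

\item \textbf{Unknown drift setting.} For a known $\eps\in(0,1]$ and an unknown $1$-Lipschitz map $b:\R^d\to\R^d$,
\begin{equation}\label{eq:drift}
X_{t+1}=X_t+\eps^2b(X_t)+\eps G_{t+1},
\end{equation}
where $G_2,G_3,\dots$ are i.i.d.\ $\N(0,I/d)$ and independent of $X_1$. The chain \eqref{eq:chain} has $b(x)=-x/(1+\rho)$.
\end{itemize}

In the AR($p$) setting, define for $\lambda\ge0$
\[
s(\omega):=\frac1{\eps^2}\Big|1-\sum_{j=1}^pa_je^{\mathrm ij\omega}\Big|^2,\qquad
\frac1{\psi(\lambda)}:=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{1+\lambda s(\omega)} .
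\]
The function $\psi$ is increasing and $\psi(0)=1$. For the chain \eqref{eq:chain} we set
\[
\tau:=\frac{1+\rho}{1-\rho}\in[\eps^{-2},4\eps^{-2}].
\]
Then $s(\omega)=\tau^{-1}\cos^2(\omega/2)+\tau\sin^2(\omega/2)$. For $x,y>0$, the mean of $1/(x\cos^2+y\sin^2)$ over a period is $1/\sqrt{xy}$. Hence
\begin{equation}\label{eq:psi}
\psi(\lambda)=\sqrt{(1+\lambda\tau)(1+\lambda/\tau)},\qquad
\max\{1,\sqrt{\tau\lambda},\lambda\}\le\psi(\lambda)\le1+\sqrt{\tau\lambda}+\lambda .
\end{equation}

\subsection{Main Results}
\begin{itemize}
\item For every Gaussian AR($p$) process we prove a finite-sample minimax lower bound, whose leading term is $d\,\psi(\sigma^2/\delta)$ with constant one (Section~\ref{sec:lower}).
\item For the chain \eqref{eq:chain}, SGD-PW has the bias decay of SGD on independent data and a variance of minimax order. This is our main result, Theorem~\ref{thm:main}. For order $p$, its sample size is within a factor $O(p)$ of the lower bound, apart from the logarithmic term (Section~\ref{sec:pw}).
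\item A variant that does not use the drift attains rates of the same form for the chains \eqref{eq:drift} (Section~\ref{sec:drift}).
\end{itemize}

\section{Information Theoretic Minimax Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Consider the Gaussian AR($p$) setting with $d\ge2$ and $\xi_t\sim\N(0,\sigma^2)$, and let $\sigma,r,\delta>0$. Suppose that an estimator $\hat w$ based on $T\ge1$ samples satisfies $\E\,\err(\hat w)\le\delta$ for every $w^*$ with $\err(w_0)\le r^2$. Then
\[
T\ \ge\ \Big(d-p-1-\frac{\pi^2d\,\delta}{r^2}\Big)\,\psi\Big(\frac{\sigma^2}{\delta}\Big).
\]
In particular, for the chain \eqref{eq:chain} with $d\ge3$, every estimator satisfies
\[
\sup_{w^*:\ \err(w_0)\le r^2}\E\,\err(\hat w)\ \ge\ \min\Big\{\frac{r^2}{60},\ \sigma^2\max\Big\{\frac d{6T},\ \frac{\tau d^2}{36T^2}\Big\}\Big\}.
\]
\end{theorem}

We write $T^*$ for the least $T$ for which an estimator as in the theorem exists. The second bound shows that, for large $r$, no estimator reaches the i.i.d.\ rate $\sigma^2d/T$ until $T$ is of order $d\tau$.

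The proof is in Appendix~\ref{app:lower}. As in \cite{mourtada,tu}, it starts by reducing the problem to the expected trace of an inverse sample covariance matrix. In the proportional limit this trace solves a fixed point equation; see \cite{atanasov,moniri}. We use an interlacing argument to show that one side of that equation holds at every finite size, once $d$ is replaced by $d-1$.

\section{SGD with Partial Whitening}\label{sec:pw}

Take $n+p$ consecutive samples. Stack the covariates as the rows of a matrix $\mathbf X$, and the responses and noises as vectors $\mathbf Y$ and $\xi$. Let $D_n$ be the $n\times(n+p)$ matrix given by
\[
(D_nx)_i=\frac1\eps\Big(x_{i+p}-\sum_{j=1}^pa_jx_{i+p-j}\Big),\qquad\text{and put}\qquad M_n:=D_nD_n^\top .
\]
The rows of $Z=D_n\mathbf X$ are innovations $G_t$, so they are i.i.d. The filtered responses are $D_n\mathbf Y=Zw^*+D_n\xi$. Thus filtering removes the dependence from the covariates, but it changes the noise covariance to $\sigma^2M_n$. For the chain \eqref{eq:chain} the diagonal entries of $M_n$ are of order $\tau$.

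We compensate by weighting the residuals with $(I+\lambda M_n)^{-1}$, where $\lambda$ tracks the ratio of $\sigma^2$ to the current error. While the error is large, the weight is close to $I$ and all frequencies are used. As the error falls, the weight concentrates on the frequencies where the filtered noise is small, and the blocks become longer.

\begin{algorithm}[h]
\caption{SGD with Partial Whitening (SGD-PW)}\label{alg:pw}
\begin{algorithmic}
\REQUIRE initial point $w_0$, parameter $\lambda_0>0$, number of blocks $K\ge0$
\STATE $h\leftarrow2\sqrt{p\kappa}$,\quad $\theta\leftarrow1+h/(\kappa+1)$,\quad $\eta\leftarrow d/(\kappa+1+h)$
\FOR{$k=0,\dots,K-1$}
\STATE $n_k\leftarrow\lceil(h+2p)\,\psi(\lambda_k)\rceil$
\STATE Read the next $n_k+p$ samples $(\mathbf X,\mathbf Y)$, and let $Z=D_{n_k}\mathbf X$, $V=D_{n_k}\mathbf Y$
\STATE $w_{k+1}\leftarrow w_k+\eta\,Z^\top(I+\lambda_kM_{n_k})^{-1}(V-Zw_k)$
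\STATE $\lambda_{k+1}\leftarrow\theta\lambda_k$
\ENDFOR
\RETURN $w_K$
\end{algorithmic}
\end{algorithm}

\paragraph{Streaming implementation.}
A block never has to be stored. The matrix $I+\lambda M_n$ has bandwidth $p$. So does its Cholesky factor $L$, and each row of $L$ is computed from the preceding $p$ rows. Forward substitution produces the rows $\tilde Z_i$ of $L^{-1}Z$ and the entries $\tilde V_i$ of $L^{-1}V$ as the samples arrive, again from the preceding $p$ of them. The update direction is the running sum $\sum_i(\tilde V_i-\ip{\tilde Z_i}{w_k})\tilde Z_i$. Given the block lengths, which do not depend on the data, the memory and the work per sample are $O(p(d+p))$. For the chain \eqref{eq:chain} the block lengths are explicit by \eqref{eq:psi}, and both costs are $O(d)$.

\subsection{A General Upper Bound}

\begin{theorem}[SGD-PW]\label{thm:upper}
In the AR($p$) setting, Algorithm~\ref{alg:pw} satisfies
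\[
\E\,\err(w_K)\le\max\Big\{\frac{\lambda_0}{\lambda_K}\err(w_0),\ \frac{\sigma^2}{\lambda_K}\Big\},
\]
and the number of samples it reads is at most
\[
\big(1+7\sqrt{p/\kappa}\big)\,\kappa\int_{\lambda_0}^{\lambda_K}\psi(\lambda)\,\frac{d\lambda}{\lambda}.
\]
\end{theorem}

\noindent\textbf{Proof sketch (proof in Appendix~\ref{app:upper}).}
Write $W=(I+\lambda M_n)^{-1}$. An update has two sources of fluctuation. The randomness of $Z$ contributes the current error times $\tr W^2$, and the noise contributes $\sigma^2\tr(W^2M_n)$. When the error is $\sigma^2/\lambda$, these add up to $\sigma^2/\lambda$ times
\[
\tr\big(W^2(I+\lambda M_n)\big)=\tr W .
\]
The mean of the update is also proportional to $\tr W$, so this one number controls the progress in a block. It lies within $2p$ of $n/\psi(\lambda)$, and the choice of $n_k$ makes each block divide the error bound by $\theta$. Distinct filtered blocks are exactly independent, so no coupling argument is needed.

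\subsection{Optimal Rates for the Gaussian AR Chain}

\begin{theorem}[SGD-PW for the Gaussian AR chain]\label{thm:main}
Consider the chain \eqref{eq:chain} with any $d\ge2$ and $\eps\in(0,1]$. Let $c=1+7/\sqrt d$.
\begin{enumerate}
\item[(a)] For every $T\ge1$ there is a choice of $(\lambda_0,K)$, depending only on $(d,\eps,T)$, for which Algorithm~\ref{alg:pw} reads at most $T$ samples and
\[
\E\,\err(w_K)\le3\exp\Big(-\frac T{2cd}\Big)\err(w_0)+\sigma^2\Big(\frac{4cd}T+\frac{16c^2\tau d^2}{T^2}\Big).
\]
\item[(b)] Let $\sigma>0$, $0<\delta<r^2$ and $\Lambda=\sigma^2/\delta$. There is a choice of $(\lambda_0,K)$ for which $\E\,\err(w_K)\le\delta$ whenever $\err(w_0)\le r^2$, and the number of samples read is at most
\[
cd\,\Big[\log\frac{3r^2}{\delta}+\min\big\{2\psi(\Lambda),\ 2\sqrt{\tau\Lambda}+\Lambda\big\}\Big].
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:main} for the proof and the explicit parameters.

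\medskip\noindent\textbf{Remarks.}
\begin{itemize}
\item The bias exponent in (a) does not depend on $\tau$, and the variance matches Theorem~\ref{thm:lower} up to a universal constant. The bias bound for SGD-ER starts to decay at $T\asymp d\sqrt\tau$. From that point on, our variance is smaller than the SGD-ER bound by a factor of order $\min\{\sqrt\tau,\,T/(d\sqrt\tau)\}$.
\item Let $d\to\infty$ and $\delta/r^2\to0$. Theorem~\ref{thm:lower} gives $T^*\ge(1-o(1))\,d\,\psi(\Lambda)$. So, uniformly in $\eps$ and $\sigma$, the sample size in (b) is at most
\[
(2+o(1))\,T^*+(1+o(1))\,d\log(r^2/\delta).
\]
If also $\Lambda/\tau\to\infty$, the factor $2$ becomes $1$.
\item The logarithmic term is the usual cost of SGD on independent data. Unrestricted estimators can avoid it, since $d$ noiseless samples determine $w^*$. For independent noiseless samples, a recent preprint \cite{openai} shows that a term of this order is necessary with $O(d^2)$ bits of memory. We do not use that result.
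\end{itemize}

\subsection{Higher Order Autoregressions}

For $p>1$ the spectrum can have several peaks of different widths, and one correlation time no longer describes it. The upper and lower bounds remain comparable for each individual process.

\begin{theorem}\label{thm:arp}
Consider any Gaussian AR($p$) process with $d\ge4p$. Let $\sigma>0$ and $0<\delta\le r^2/40$. There is a choice of $(\lambda_0,K)$ for which Algorithm~\ref{alg:pw} satisfies $\E\,\err(w_K)\le\delta$ whenever $\err(w_0)\le r^2$, and reads at most
\[
C\big(p\,T^*+d\log(r^2/\delta)\big)
\]
samples. The constant $C$ does not depend on $p$ or on $a_1,\dots,a_p$.
\end{theorem}

The proof, in Appendix~\ref{app:arp}, uses the Tur\'an--Nazarov inequality to show that $\psi(\lambda)$ grows at least like $\lambda^{1/(2p)}$ once it exceeds $2$.

\section{Chains with Unknown Nonlinear Drift}\label{sec:drift}

Algorithm~\ref{alg:pw} uses the dynamics to recover the innovations. If we give up the sharp constants, a cruder filter is enough. A \emph{$(B,\eta)$-step} reads the next $2B$ samples, renumbered $1,\dots,2B$, and performs
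\[
Z=\frac1{\eps B^{3/2}}\sum_{j=1}^B(X_{B+j}-X_j),\qquad
V=\frac1{\eps B^{3/2}}\sum_{j=1}^B(Y_{B+j}-Y_j),\qquad
w\leftarrow w+\eta\,(V-\ip Zw)Z .
\]
Both $Z$ and $V$ are running sums, so the memory and the work per sample are $O(d)$.

\begin{algorithm}[h]
\caption{SGD on Block Differences}\label{alg:bd}
\begin{algorithmic}
\REQUIRE initial point $w_0$, horizon $T$, scale $\eps$, drift bound $R\ge1$
\STATE $\eta_0\leftarrow1/(200R^2)$,\quad $n\leftarrow\lceil2000R^2d\rceil$,\quad $J\leftarrow\max\{0,\lfloor\log_2(T/(8n))\rfloor\}$
\STATE $B_*\leftarrow$ the largest of $1,2,4,\dots$ not exceeding $\max\{1,1/(8\eps^2)\}$
\STATE Stage $0$: perform $\lfloor T/4\rfloor$ steps with parameters $(B_0,\eta_0)$, where $B_0=1$
\FOR{$j=1,\dots,J$}
\STATE $B_j\leftarrow\min\{2^j,B_*\}$,\quad $\eta_j\leftarrow\eta_0B_j/2^j$
\STATE Stage $j$: perform $n2^j/B_j$ steps with parameters $(B_j,\eta_j)$
\ENDFOR
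\RETURN the last iterate $\hat w$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:drift}
In the unknown drift setting, let $\mathcal A=\{\max_{t\le T}\|b(X_t)\|\le R\}$. Algorithm~\ref{alg:bd} reads at most $T$ samples, and
\[
\E\big[\err(\hat w)\mathbf 1_{\mathcal A}\big]\le2\exp\Big(-\frac T{3200R^2d}\Big)\err(w_0)+C\sigma^2\Big(\frac{R^2d}T+\frac{R^4d^2}{\eps^2T^2}\Big).
\]
\end{theorem}

If $\|b\|\le R$ everywhere, the indicator can be dropped. This covers the random walk $b=0$, which has no stationary law. It also covers Langevin chains $b=-\nabla U$ for nonconvex $U$ with bounded $1$-Lipschitz gradient, whose mixing time can be arbitrarily large. The bound therefore depends only on the local time scale $\eps^{-2}$. For the chain \eqref{eq:chain}, Gaussian concentration gives $\mathbb P(\mathcal A)\ge1-\beta$ with $R=1+\sqrt{2\log(T/\beta)/d}$. The proof is in Appendix~\ref{app:drift}.

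\section{Conclusion}

For the Gaussian AR chain, the factor $\sqrt\tau$ in the guarantee for experience replay can be removed from both the bias exponent and the leading variance term, at the computational cost of ordinary SGD. The remaining effect of dependence is a term $\sigma^2\tau d^2/T^2$, which no estimator avoids. We do not know whether the factors $2$ and $O(p)$ in the sample size are necessary for algorithms with memory linear in $d$. We have also assumed isotropic innovations and independent noise, and we leave the sharp streaming rates without these assumptions open.

\appendix

\section{A Toeplitz Trace Lemma}

The following estimate brings $\psi$ into both the lower and the upper bound.

\begin{lemma}\label{lem:toeplitz}
For all $n\ge1$ and $\lambda>0$,
\[
\frac n{\psi(\lambda)}-2p\ \le\ \tr(I+\lambda M_n)^{-1}\ \le\ \frac n{\psi(\lambda)} .
\]
\end{lemma}

\begin{proof}
The rows of $D_n$ are shifts of one filter, so $(M_n)_{jk}=\frac1{2\pi}\int_{-\pi}^\pi s(\omega)e^{\mathrm i(j-k)\omega}\,d\omega$. Let $H$ be the convolution operator on $\ell^2(\mathbb Z)$ with symbol $1+\lambda s$. It is bounded, it satisfies $H\succeq I$, and $H_{jk}=0$ for $|j-k|>p$. Write $H$ in block form with respect to $\{1,\dots,n\}$ and its complement. Then $H_{[11]}=I+\lambda M_n$; call its inverse $W$.

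Let $Q$ be the corresponding $n\times n$ block of $H^{-1}$. The symbol of $H^{-1}$ is $1/(1+\lambda s)$, so $\tr Q=n/\psi(\lambda)$ and $Q\preceq I$. By the Schur complement formula,
\[
Q^{-1}=W^{-1}-P,\qquad P:=H_{[12]}H_{[22]}^{-1}H_{[21]}\succeq0 .
\]
Only the first $p$ and the last $p$ rows of $H_{[12]}$ can be nonzero, so $P$ has rank at most $2p$. Thus $Q-W=QPW$ has rank at most $2p$. Also $0\preceq Q-W\preceq I$. Hence $0\le\tr Q-\tr W\le2p$.
\end{proof}

\section{Minimax Lower Bound: Proof}\label{app:lower}

We use the matrix van Trees inequality \cite{vantrees,gill} in the following form. Suppose that $y\sim\N(\mathbf Xw,\sigma^2I)$ for a fixed matrix $\mathbf X$, and that $w$ has a compactly supported $C^1$ prior density with finite Fisher information matrix $J_0\succ0$. Then every estimator satisfies
\[
\E(\hat w-w)(\hat w-w)^\top\succeq(\mathbf X^\top\mathbf X/\sigma^2+J_0)^{-1}.
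\]

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw the coordinates of $w^*-w_0$ independently from the density $r^{-1}\cos^2(\pi x/(2r))$ on $[-r,r]$. This prior is supported on $\{\err(w_0)\le r^2\}$ and has $J_0=(\pi^2/r^2)I$. Let $\mathbf X$ be the $T\times d$ matrix of all covariates. Applying the van Trees inequality conditionally on $\mathbf X$ gives
\[
\delta\ge\sigma^2u,\qquad\text{where}\quad u:=\E\tr(\mu I+d\,\mathbf X^\top\mathbf X)^{-1},\quad\mu:=\frac{\pi^2d\sigma^2}{r^2}.
\]
The columns of $\sqrt d\,\mathbf X$ are i.i.d.\ $\N(0,\Gamma)$ for a $T\times T$ matrix $\Gamma$. This matrix is invertible because the process has the positive spectral density $1/s$. Let $\gamma_1,\dots,\gamma_T$ be its eigenvalues. By rotation invariance, $d\,\mathbf X^\top\mathbf X$ has the law of $\sum_i\gamma_ig_ig_i^\top$ with $g_i$ i.i.d.\ $\N(0,I_d)$.

Put $\Lambda=\sigma^2/\delta$, so that $u\le1/\Lambda$. Lemma~\ref{lem:wishart} below gives
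\begin{equation}\label{eq:lb}
d-1\le\frac\mu\Lambda+\sum_{i=1}^T\frac{\gamma_i}{\gamma_i+\Lambda}=\frac{\pi^2d\,\delta}{r^2}+\tr(I+\Lambda\Gamma^{-1})^{-1}.
\end{equation}
We claim that the last trace is at most $p+T/\psi(\Lambda)$. This is clear if $T\le p$. Otherwise let $D=D_{T-p}$. Since $D$ maps the process to its innovations, $D\Gamma D^\top=I$. So $D\Gamma^{1/2}$ has operator norm one, which gives $D^\top D\preceq\Gamma^{-1}$. The eigenvalues of $D^\top D$ are those of $M_{T-p}$ together with $p$ zeros. By Lemma~\ref{lem:toeplitz},
\[
\tr(I+\Lambda\Gamma^{-1})^{-1}\le\tr(I+\Lambda D^\top D)^{-1}=p+\tr(I+\Lambda M_{T-p})^{-1}\le p+\frac T{\psi(\Lambda)} .
\]
Substituting this into \eqref{eq:lb} proves the first assertion.

For the second, let $\delta$ be the worst case risk of $\hat w$. It is positive by the van Trees bound, and we may suppose that $\delta\le r^2/60$. For $p=1$ and $d\ge3$ we have $d-2-\pi^2d/60\ge d/6$. By \eqref{eq:psi}, $T\ge(d/6)\max\{\Lambda,\sqrt{\tau\Lambda}\}$. Solving for $\delta$ finishes the proof.
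\end{proof}

\begin{lemma}\label{lem:wishart}
Let $d\ge2$, $T\ge1$, $\mu>0$ and $\gamma_1,\dots,\gamma_T\ge0$. Let $g_i$ be i.i.d.\ $\N(0,I_d)$, and put $S=\mu I+\sum_i\gamma_ig_ig_i^\top$ and $u=\E\tr S^{-1}$. Then
\[
d-1\le\mu u+\sum_{i=1}^T\frac{\gamma_iu}{1+\gamma_iu}.
\]
\end{lemma}

\begin{proof}
Let $\bar S=\mu I+\sum_i\gamma_i\bar g_i\bar g_i^\top$ be the same model in dimension $d-1$, and let $\bar S_i=\bar S-\gamma_i\bar g_i\bar g_i^\top$. We first show that, for every $i$,
\begin{equation}\label{eq:interlace}
\E\tr\bar S^{-1}\le\E\tr\bar S_i^{-1}\le u .
\end{equation}
The first inequality follows from $\bar S\succeq\bar S_i$. For the second, let $O$ be a $d\times(d-1)$ matrix, chosen as a measurable function of $g_i$, whose columns are an orthonormal basis of $g_i^\perp$. Given $g_i$, the vectors $O^\top g_j$ with $j\ne i$ are i.i.d.\ $\N(0,I_{d-1})$, and $O^\top g_i=0$. So $O^\top SO$ has the law of $\bar S_i$. By Cauchy interlacing, its $k$-th smallest eigenvalue is at least the $k$-th smallest eigenvalue of $S$. Hence $\tr(O^\top SO)^{-1}\le\tr S^{-1}$, which proves \eqref{eq:interlace}.

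Now let $q_i=\bar g_i^\top\bar S_i^{-1}\bar g_i$. The Sherman--Morrison formula gives
\[
d-1=\tr(\bar S^{-1}\bar S)=\mu\tr\bar S^{-1}+\sum_{i=1}^T\frac{\gamma_iq_i}{1+\gamma_iq_i}.
\]
By independence and \eqref{eq:interlace}, $\E q_i=\E\tr\bar S_i^{-1}\le u$. The map $x\mapsto x/(1+x)$ is increasing and concave on $[0,\infty)$, so the lemma follows by taking expectations and using Jensen's inequality.
\end{proof}

\section{SGD with Partial Whitening: Proofs}

\subsection{The General Upper Bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $e_k=\theta^{-k}\max\{\err(w_0),\sigma^2/\lambda_0\}$, so that $\sigma^2\le\lambda_ke_k$. We prove by induction that $\E\,\err(w_k)\le e_k$. The case $k=0$ is clear, and the case $k=K$ is the claimed risk bound.

The pair $(Z,V)$ of block $k$ is a function of the innovations and noises with time indices in that block. It is therefore independent of $w_k$. Let
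\[
\alpha=\frac\eta d=\frac1{\kappa+1+h},\qquad m=\tr(I+\lambda_kM_{n_k})^{-1},\qquad f(x)=(1-\alpha x)^2+\alpha^2(\kappa+1)x .
\]
Lemma~\ref{lem:block} below gives $\E\,\err(w_{k+1})\le f(m)e_k$. Since $\psi\ge1$, we have $h+2p\le n_k/\psi(\lambda_k)\le h+2p+1$. Lemma~\ref{lem:toeplitz} and $\kappa\ge2p$ then give $0\le m-h\le\kappa+1$. Direct computation shows that
\[
f(m)-f(h)=\alpha^2(m-h)(m-h-\kappa-1)\le0,\qquad f(h)=\frac{\kappa+1}{\kappa+1+h}=\frac1\theta .
\]
This completes the induction.

It remains to count the samples. Since $\psi$ is increasing and at least one, block $k$ reads
\[
n_k+p\le(h+4p)\,\psi(\lambda_k)\le\frac{h+4p}{\log\theta}\int_{\lambda_k}^{\lambda_{k+1}}\psi(\lambda)\,\frac{d\lambda}\lambda
\]
samples. Put $q=\sqrt{p/\kappa}\le1/\sqrt2$, so that $h=2q\kappa$ and $1\le q^2\kappa$. Using $\log(1+x)\ge2x/(2+x)$ for $x\ge0$,
\[
\frac{h+4p}{\log\theta}\le\Big(1+\frac{4p}h\Big)\Big(\kappa+1+\frac h2\Big)\le(1+2q)(1+q+q^2)\,\kappa\le(1+7q)\,\kappa .
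\]
Summing over $k$ proves the theorem.
\end{proof}

\begin{lemma}\label{lem:block}
Let $Z$ have i.i.d.\ rows $G_1,\dots,G_n$ satisfying \eqref{eq:moments} with $\kappa\ge d$. Let $\zeta\in\R^n$ have mean zero and covariance $\sigma^2M$, where $M\succeq0$. Suppose that $Z$, $\zeta$ and $w$ are independent. For $\lambda,\alpha>0$ set $W=(I+\lambda M)^{-1}$, $m=\tr W$ and
\[
w'=w+\alpha d\,Z^\top W(Zw^*+\zeta-Zw).
\]
If $\E\,\err(w)\le e$ and $\sigma^2\le\lambda e$, then $\E\,\err(w')\le\big[(1-\alpha m)^2+\alpha^2(\kappa+1)m\big]e$.
\end{lemma}

\begin{proof}
Condition on $\Delta=w-w^*$. We have
\[
w'-w^*=(I-\alpha d\,Z^\top WZ)\Delta+\alpha d\,Z^\top W\zeta ,
\]
and the inner product of the two terms has mean zero. Since $\E ZZ^\top=I_n$,
\[
\E\|Z^\top W\zeta\|^2=\sigma^2\tr(W^2M).
\]
Next, $\E Z^\top WZ=(m/d)I$, and
\[
\E\|Z^\top WZ\Delta\|^2=\sum_{i,j,k,l}W_{ij}W_{kl}\,\E\big[\ip{G_i}{G_k}\ip{G_j}\Delta\ip{G_l}\Delta\big].
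\]
A term vanishes if some index value occurs exactly once. In units of $\|\Delta\|^2/d^2$, the remaining expectations are
\[
1\ \ (i=j\ne k=l),\qquad d\ \ (i=k\ne j=l),\qquad1\ \ (i=l\ne j=k),\qquad\text{at most }\kappa+2\ \ (i=j=k=l).
\]
Therefore
\[
\E\|Z^\top WZ\Delta\|^2\le\frac{\|\Delta\|^2}{d^2}\Big[m^2+(\kappa+1)\sum_iW_{ii}^2+(d+1)\sum_{i\ne j}W_{ij}^2\Big]\le\frac{\|\Delta\|^2}{d^2}\big[m^2+(\kappa+1)\tr W^2\big].
\]
Combining these facts, dividing by $d$ and averaging over $\Delta$ gives
\[
\E\,\err(w')\le\big[(1-\alpha m)^2+\alpha^2(\kappa+1)\tr W^2\big]e+\alpha^2d\,\sigma^2\tr(W^2M).
\]
Finally, $d\sigma^2\le(\kappa+1)\lambda e$ and $\tr W^2+\lambda\tr(W^2M)=m$.
\end{proof}

\subsection{The Gaussian AR Chain}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Theorem~\ref{thm:upper} with $p=1$ and $\kappa=d$, so the factor in front of the integral is $cd$. Note that $\kappa\ge2p$ always implies $\theta\le1+\sqrt2<3$.

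By \eqref{eq:psi}, $(\psi(\lambda)-1)/\lambda\le\sqrt{\tau/\lambda}+1$. Also, since $\psi(\lambda)^2=1+(\tau+\tau^{-1})\lambda+\lambda^2$,
\[
\frac{\psi(\lambda)-1}\lambda=\frac{\tau+\tau^{-1}+\lambda}{\psi(\lambda)+1}\le\frac{\tau+\tau^{-1}+2\lambda}{\psi(\lambda)}=2\psi'(\lambda).
\]
Integrating these two bounds gives, for $0<\lambda_0\le\Lambda$,
\begin{equation}\label{eq:integral}
\int_{\lambda_0}^\Lambda\psi(\lambda)\,\frac{d\lambda}\lambda\le\log\frac\Lambda{\lambda_0}+\min\big\{2\psi(\Lambda),\ 2\sqrt{\tau\Lambda}+\Lambda\big\}.
\end{equation}

(a) Put $x=T/(2cd)$ and choose
\[
\Lambda=(\sqrt{\tau+x}-\sqrt\tau)^2,\qquad K=\lfloor x/\log\theta\rfloor,\qquad\lambda_0=\theta^{-K}\Lambda .
\]
Then $\lambda_K=\Lambda$, $2\sqrt{\tau\Lambda}+\Lambda=x$ and $\log(\Lambda/\lambda_0)\le x$. By \eqref{eq:integral}, the algorithm reads at most $2cdx=T$ samples. The risk bound follows from
\[
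\frac{\lambda_0}{\lambda_K}\le\theta e^{-x}\le3e^{-x},\qquad\frac1\Lambda=\frac{(\sqrt{\tau+x}+\sqrt\tau)^2}{x^2}\le\frac2x+\frac{4\tau}{x^2}.
\]

(b) With $\Lambda=\sigma^2/\delta$, choose
\begin{equation}\label{eq:choice}
K=\Big\lceil\frac{\log(r^2/\delta)}{\log\theta}\Big\rceil,\qquad\lambda_0=\theta^{-K}\Lambda .
\end{equation}
Then $\lambda_K=\Lambda$ and $r^2/\delta\le\Lambda/\lambda_0\le3r^2/\delta$. Theorem~\ref{thm:upper} gives $\E\,\err(w_K)\le\delta$, and \eqref{eq:integral} gives the sample size.
\end{proof}

\subsection{Higher Order Autoregressions}\label{app:arp}

The Tur\'an--Nazarov inequality \cite{nazarov} provides a universal constant $A\ge1$ with the following property. If $P(\omega)=\sum_{j=0}^pc_je^{\mathrm ij\omega}$, $\mathcal I$ is a bounded interval, and $E\subset\mathcal I$ has positive measure, then
\[
\sup_{\mathcal I}|P|\le\big(A|\mathcal I|/|E|\big)^p\sup_E|P| .
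\]

\begin{proof}[Proof of Theorem~\ref{thm:arp}]
Take $\kappa=d$, $\Lambda=\sigma^2/\delta$ and the parameters \eqref{eq:choice}. As above, $\E\,\err(w_K)\le\delta$. By Theorem~\ref{thm:upper} and Lemma~\ref{lem:growth} below, the number of samples is at most
\[
\tfrac92\,d\,\big[2\log(3r^2/\delta)+8Ap\,\psi(\Lambda)\big].
\]
The hypotheses give $d-p-1\ge d/2$ and $\pi^2\delta/r^2\le1/4$. So Theorem~\ref{thm:lower} yields $d\,\psi(\Lambda)\le4T^*$, and the theorem follows.
\end{proof}

\begin{lemma}\label{lem:growth}
For $0<\lambda\le\Lambda$ we have $\psi(\lambda)\le2+4A(\lambda/\Lambda)^{1/(2p)}\psi(\Lambda)$.
\end{lemma}

\begin{proof}
Let $\bar s=\max s>0$, and let $\nu(v)$ be the fraction of the circle on which $s\le v$. We claim that for $v>0$ and $0<t\le1$,
\begin{equation}\label{eq:sublevel}
\nu(tv)\le A\,t^{1/(2p)}\max\{1,v/\bar s\}^{1/2}\,\nu(v).
\end{equation}
Since $s=|P|^2$ with $P$ as above, the Tur\'an--Nazarov inequality gives
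\[
|\mathcal I\cap\{s\le tv\}|\le A|\mathcal I|\,\big(tv/\textstyle\sup_{\mathcal I}s\big)^{1/(2p)}
\]
for every arc $\mathcal I$ of positive length. If $v\ge\bar s$, take $\mathcal I$ to be the whole circle and use $\nu(v)=1$. If $v<\bar s$, the set $\{s\le v\}$ is a finite disjoint union of points and closed arcs, and $s=v$ at the endpoints of each arc. Summing over these arcs proves \eqref{eq:sublevel}.

Let $y=\lambda\bar s$. If $y\le1$, then $\psi(\lambda)\le2$ and we are done. Suppose that $y>1$. From $1/(1+z)=\int_z^\infty(1+x)^{-2}dx$ we get
\[
\frac1{\psi(\lambda)}=\int_0^\infty\frac{\nu(x/\lambda)}{(1+x)^2}\,dx=\int_0^y\frac{\nu(x/\lambda)}{(1+x)^2}\,dx+\frac1{1+y}.
\]
Apply the first equality with $\Lambda$ in place of $\lambda$, and use \eqref{eq:sublevel} with $t=\lambda/\Lambda$ and $v=x/\lambda$. This gives
\[
\frac1{\psi(\Lambda)}\le A\,t^{1/(2p)}\Big[\int_0^y\frac{\nu(x/\lambda)}{(1+x)^2}\,dx+\int_y^\infty\frac{\sqrt{x/y}}{(1+x)^2}\,dx\Big].
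\]
The last integral is at most $2/y\le4/(1+y)$. So the bracket is at most $4/\psi(\lambda)$, which proves the lemma.
\end{proof}

\section{Unknown Nonlinear Drift: Proofs}\label{app:drift}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
Stage $0$ reads at most $T/2$ samples. Stage $j\ge1$ reads $2^{j+1}n$ samples. If $J\ge1$, the later stages together read fewer than $2^{J+2}n\le T/2$.

Consider one $(B,\eta)$-step of the algorithm, taking $w$ to $w'$. Condition on all earlier data and on the first covariate of the block, and suppose that $\|b\|\le R$ at this covariate. We have $V=\ip Z{w^*}+\zeta$, where $\zeta$ is independent of $Z$ and has mean zero and variance $2\sigma^2/(\eps B)^2$. With $\Delta=w-w^*$, Lemma~\ref{lem:contrast} below and $\eta\le1/(200R^2)$ give
\begin{align}
\E\|w'-w^*\|^2&=\|\Delta\|^2-2\eta\,\E\ip Z\Delta^2+\eta^2\,\E\big[\|Z\|^2\ip Z\Delta^2\big]+\frac{2\eta^2\sigma^2}{\eps^2B^2}\,\E\|Z\|^2\notag\\
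&\le\Big(1-\frac\eta{4d}\Big)\|\Delta\|^2+\frac{8\eta^2R^2\sigma^2}{\eps^2B^2}.\label{eq:step}
\end{align}

Let $\mathcal A_k$ be the event that $\|b\|\le R$ at the first covariate of each of the first $k$ blocks. These events decrease and contain $\mathcal A$. Moreover, $\mathcal A_k$ is determined by the variables on which we conditioned at step $k$. Let $w_k$ be the iterate after $k$ steps, and put $e_k=\E[\err(w_k)\mathbf 1_{\mathcal A_k}]$. If step $k$ belongs to stage $j$, then $32\eta_jR^2\le B_j/2^j$, and \eqref{eq:step} yields
\[
e_k\le\Big(1-\frac{\eta_j}{4d}\Big)e_{k-1}+\frac{\eta_j}{4d}F_j,\qquad F_j:=\frac{\sigma^2}{\eps^2B_j2^j}.
\]
Let $E_j$ be the value of $e_k$ at the end of stage $j$. Iterating within each stage gives
\[
E_0\le\exp\Big(-\frac{\lfloor T/4\rfloor}{800R^2d}\Big)\err(w_0)+F_0,\qquad
E_j\le\exp\Big(-\frac{\eta_0n}{4d}\Big)E_{j-1}+F_j\le\frac{E_{j-1}}8+F_j\quad(j\ge1).
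\]
Since $F_j\le4^{J-j}F_J$, it follows that
\[
E_J\le2\exp\Big(-\frac T{3200R^2d}\Big)\err(w_0)+2F_J .
\]
Finally, $B_*\ge1/(16\eps^2)$ gives $F_J\le\sigma^2(4^{-J}\eps^{-2}+16\cdot2^{-J})$, and $2^{-J}\le16n/T\le CR^2d/T$.
\end{proof}

\begin{lemma}\label{lem:contrast}
Run \eqref{eq:drift} from a fixed point $X_1$ with $\|b(X_1)\|\le R$, where $R\ge1$. Suppose that $B=1$ or $B\eps^2\le1/8$. Then the vector $Z$ of a $(B,\eta)$-step satisfies, for every unit vector $v$,
\[
\E\ip Zv^2\ge\frac1{4d},\qquad\E\|Z\|^2\le4R^2,\qquad\E\big[\|Z\|^2\ip Zv^2\big]\le200R^2\,\E\ip Zv^2 .
\]
\end{lemma}

\begin{proof}
Let $u_j=\min\{j,2B-j\}$ for $1\le j\le2B-1$. Then $\sum_ju_j=B^2$ and $\sum_ju_j^2=(2B^3+B)/3$. Writing each difference $X_{B+j}-X_j$ as a sum of increments gives $Z=Z_0+N$, where
\[
Z_0=B^{-3/2}\sum_ju_jG_{j+1},\qquad N=\eps B^{-3/2}\sum_ju_j\,b(X_j).
\]
Regard these as functions of $g=(G_2,\dots,G_{2B})\sim\N(0,I/d)$. The map $Z_0$ is $1$-Lipschitz, and it is a centered Gaussian vector with covariance between $2I/(3d)$ and $I/d$.

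The map $N$ is $\frac14$-Lipschitz. For $B=1$ it is constant. Otherwise, \eqref{eq:drift} and the Cauchy--Schwarz inequality show that each $X_j$ with $j\le2B$ is Lipschitz in $g$ with constant $\eps\sqrt{2B}\,e^{2B\eps^2}$. So $N$ has Lipschitz constant at most $\sqrt2\,B\eps^2e^{2B\eps^2}\le\sqrt2\,e^{1/4}/8<1/4$.

\emph{First bound.} We use the Gaussian Poincar\'e inequality $\operatorname{Var}f(g)\le\E\|\nabla f(g)\|^2/d$. It shows that the standard deviation of $\ip Nv$ is at most $1/(4\sqrt d)$. Hence
\begin{equation}\label{eq:var}
\operatorname{Var}\ip Zv\ge\frac{(\sqrt{2/3}-1/4)^2}d\ge\frac1{4d}.
\end{equation}

\emph{Second bound.} Write $\|U\|_{L^2}=(\E\|U\|^2)^{1/2}$. Since $\|Z_0\|_{L^2}\le1\le R$, it suffices to show that $\|N\|_{L^2}\le R$. For $B=1$ this holds because $N=\eps b(X_1)$. Otherwise let $\beta=\max_{j\le2B}\|b(X_j)\|_{L^2}$, which is finite. For $j\le2B$,
\[
\|X_j-X_1\|_{L^2}\le2B\eps^2\beta+\eps\sqrt{2B}\le\beta/4+1/2 .
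\]
As $b$ is $1$-Lipschitz, $\beta\le R+\beta/4+1/2$, so $\beta\le2R$. Thus $\|N\|_{L^2}\le\eps\sqrt B\,\beta\le R$.

\emph{Third bound.} The function $f=\ip Zv-\E\ip Zv$ is $\frac54$-Lipschitz. The Poincar\'e inequality applied to $f^2$, together with \eqref{eq:var}, gives
\[
\E f^4\le(\E f^2)^2+\frac{25}{4d}\,\E f^2\le26\,(\E f^2)^2 .
\]
By the triangle inequality in $L^4$ and the Cauchy--Schwarz inequality,
\[
\big(\E\ip Zv^4\big)^{1/2}\le\Big(|\E\ip Zv|+26^{1/4}(\E f^2)^{1/2}\Big)^2\le(1+\sqrt{26})\,\E\ip Zv^2\le7\,\E\ip Zv^2 .
\]
This holds for every unit vector, including the coordinate vectors. Expanding $\|Z\|^2$ in coordinates and applying the Cauchy--Schwarz inequality to each term, we conclude that
\[
\E\big[\|Z\|^2\ip Zv^2\big]\le49\,\E\|Z\|^2\;\E\ip Zv^2\le196R^2\,\E\ip Zv^2 .\qedhere
\]
\end{proof}

\end{document}
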